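\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\A}{\mathbf{A}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\ham}{ham}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{\bf Unshuffling a Random Walk Can Be as Hard as\\ Learning with Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-occurrence records the vertices that a transmission visits in a network, without their order. Rabbat, Figueiredo and Nowak modeled co-occurrences as shuffled random walks and proposed to infer the network by an expectation-maximization algorithm whose E-step samples the missing order. This step is NP-hard on adversarial inputs, but that says nothing about data drawn from the model. We prove that, under the \emph{learning with errors} (LWE) assumption, there is no general polynomial-time E-step even for such data, and even when the network is known. We construct undirected graphs on which the vertex set of a simple random walk determines, with probability close to one, which edges of an accompanying list were traversed, while no polynomial-time algorithm classifies appreciably more than half of those edges correctly. On directed versions of the graphs it is hard to find any feasible order. Assuming instead that noisy parities are hard to learn, we obtain for each fixed $c$ chains of polynomial size with $n$ unknown edges that are determined by $O(n)$ co-occurrences but cannot be learned efficiently from $n^c$. In the other direction, we give a polynomial-time E-step, at the true parameters and for most observations, whenever the loop mass $\sum_{k\le N}\tr(\A^k)/k$ of the transition matrix $\A$ is logarithmic in the walk length $N$. For simple random walks on $|S|$ vertices, minimum degree $\Omega(|S|)$ therefore guarantees an efficient E-step in this sense, whereas under LWE minimum degree $|S|^{1-\delta}$ does not.
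\end{abstract}

\section{Co-Occurrence Observations and the Cost of Ordering Them}
\label{sec:intro}

Many measurements of networked systems show which components took part in an event and conceal the sequence in which they acted. Unsynchronized sensors can list the switches that carried a call. An expression assay can list the genes of a signaling pathway. Such a list is called a \emph{co-occurrence}. Once it has been put in order, its consecutive entries are links of the network, so the ordering problem lies at the center of network inference from these data.

Rabbat, Figueiredo and Nowak \cite{rfn} gave the problem a statistical form. A transmission is a trajectory of a Markov chain, and the observer receives a random permutation of it. Their \emph{expectation-maximization} (EM) algorithm computes, in its E-step, the posterior probability that two observed vertices were consecutive. Direct evaluation takes exponential time, so they approximate the E-step by importance sampling, and they describe the resulting iteration as polynomial-time. Their sample size bounds are indeed polynomial in the path length and in a further quantity $b$, the largest importance weight. They do not bound $b$. This leaves open whether a better sampler, or any other algorithm, can carry out the E-step efficiently on the data that the model produces.

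Previous work does not decide this question. Gripon and Rabbat \cite{gripon} find conditions under which their algorithm recovers a graph from its unordered three-vertex paths; on longer paths that algorithm takes exponential time. Pemmasani \cite{pemmasani} determines which irreducible chains have the same law of occupation times, which is a matter of identifiability. Worst-case hardness is immediate, since ordering an arbitrary vertex set is the Hamiltonian path problem, and it is also known for inference from other kinds of aggregate counts \cite{sheldon}. However, a random walk may have an exponentially small chance of producing the inputs used in such reductions. Hardness on typical data is known for richer models. Gupta \emph{et al.}\ \cite{gupta} prove it for posterior sampling in diffusion models, where the prior can evaluate a one-way function. Mossel and Roch \cite{mossel} prove it for learning hidden Markov models, where a hidden state can carry a parity. A shuffled chain has neither resource. Every state it visits is reported, and at each state it forgets how it arrived.

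We show that the loss of order alone is enough. Under the standard \emph{learning with errors} (LWE) assumption, which follows from the worst-case quantum hardness of lattice problems \cite{regev}, the E-step cannot be approximated in polynomial time even to constant accuracy. This holds for a simple random walk on a specially constructed undirected graph, with the graph and the endpoints known, and with an observation that is almost always free of repeated vertices. The obstacle is purely computational. There are links whose use is all but certain given the data, and on these links efficient algorithms do essentially no better than a coin. Under a second standard assumption, the construction also shows that efficient learning of unknown edges, by EM or by any other method, can require polynomially many more observations than inefficient learning. Finally, we give a condition on short cycles under which a polynomial-time E-step does exist at the true parameters. We know of no earlier average-case hardness result for shuffled Markov chains.

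The main new ingredient is a network whose visit counts satisfy a prescribed system of linear congruences in certain hidden choices of the walk, and reveal almost nothing else about those choices. Several of the tools around it are borrowed. Our switch is a probabilistic relative of the exclusive-or gadget for Hamiltonian cycles \cite{gjt}. Masking the intermediate values of a linear computation comes from the theory of randomized encodings \cite{aik}. The replacement of a random matrix by a lossy one follows \cite{gkpv,mp}. The algorithm applies the idea of reaching Hamiltonian cycles through cycle covers, as in \cite{dfj}.

Section~\ref{sec:model} fixes the model and the assumptions, and Section~\ref{sec:network} builds the network. The hardness results are stated in Section~\ref{sec:hard} and the algorithm in Section~\ref{sec:alg}. Section~\ref{sec:disc} discusses limitations and open problems. The three theorems are proved in the appendices.

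\section{Problem Formulation}
\label{sec:model}

Let $\bz=(z_1,\dots,z_N)$ be a trajectory of a Markov chain on a finite set $S$, with initial distribution $\bpi$ and transition matrix $\A$. Its co-occurrence $\by=(y_1,\dots,y_N)$ is a uniformly random rearrangement of $\bz$, so $\by$ carries the same information as the visit counts. We call $\bz$ a \emph{path} if it repeats no vertex; in that case $\by$ is just a set. An \emph{order} of $\by$ is a permutation $\btau$ of its positions, and the posterior on orders is
\begin{equation}
P[\btau\mid\by]\ \propto\ \pi_{y_{\tau_1}}\prod_{k=2}^N A_{y_{\tau_{k-1}},y_{\tau_k}}. \label{eq:post}
\end{equation}
An order is \emph{feasible} if the right side is positive. In the model with \emph{known endpoints}, the first and last entries are not shuffled and $\btau$ fixes them. All our results hold in both models.

The E-step computes, for all positions $k$ and $l$, the posterior probability $\bar\alpha_{k,l}$ that $k$ immediately follows $l$, together with the posterior law of the first position. For an edge $e$, let $p_e(\by)$ be the posterior probability that the walk used $e$, in either direction if $e$ is undirected. For a path, $p_e(\by)$ is a sum of at most two of the $\bar\alpha_{k,l}$. If the E-step is approximated by importance sampling from a proposal $R$, the quantity that enters the bounds of \cite{rfn} is
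\[
b=\max_{\btau}\ P[\btau\mid\by]\,/\,R[\btau\mid\by].
\]
A \emph{simple random walk} starts at a given source vertex and always moves to a uniformly random neighbor, or out-neighbor if the graph is directed. ``Efficient'' means randomized polynomial-time, and the distance between two distributions is total variation distance. We use two assumptions.

\medskip\noindent\textbf{LWE.} Fix any integer $c\ge3$. Let $q$ be the least prime with $q\ge n^c$ and let $m=n^2$. Draw $C\in\Z_q^{n\times m}$ and a row vector $u\in\Z_q^n$ uniformly. Let the $m$ entries of $\chi$ be independent centered Gaussians of variance $n$, rounded to integers. Then no efficient algorithm distinguishes $(C,uC+\chi)$ from a uniform pair with non-negligible advantage.

\medskip\noindent\textbf{LPN} (learning parity with noise \cite{bfkl}). Let $\xi\in\{0,1\}^n$ be uniform. A sample is $(\mathbf a,\langle\mathbf a,\xi\rangle+\zeta \bmod 2)$, where $\mathbf a\in\{0,1\}^n$ is uniform and $\zeta$ is an independent Bernoulli$(1/4)$ bit. Then every efficient algorithm, given polynomially many independent samples, finds $\xi$ with probability $o(1)$.

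\medskip
Regev \cite{regev} proved that an efficient LWE distinguisher would give an efficient quantum algorithm for approximating the length of the shortest vector of every $n$-dimensional lattice within a polynomial factor.

\section{A Network Whose Visit Counts Satisfy Congruences}
\label{sec:network}

\subsection{Bars and Switches}

Let $\Gamma=\Z_q^r$. A \emph{type} is a quadruple $\omega=(u_0,v_0,u_1,v_1)\in\Gamma^4$. The network is built from a list of types, a rate $\mu_\omega>0$ for each of them, and two integers $W$ and $V$. Repeated entries in the list count as different types.

The \emph{hubs} are a root $o$, an entry hub $E_g$ for every $g$ that occurs as some $u_i$, and an exit hub $F_g$ for every $g$ that occurs as some $v_i$. The hubs $E_g$ and $F_g$ have \emph{label} $g$, and the root has label $0$. A \emph{bar} is a path on four vertices, two ends and two interior vertices. A \emph{switch} of type $\omega$ consists of an upper bar with ends $a_0,a_1$ and a lower bar with ends $b_0,b_1$, attached to the hubs as follows:
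\[
\begin{array}{ccccccccccc}
E_{u_0}&-&a_0&-&\bullet&-&\bullet&-&a_1&-&E_{u_1}\\
&&|&&&&&&|&&\\
F_{v_0}&-&b_0&-&\bullet&-&\bullet&-&b_1&-&F_{v_1}
\end{array}
\]
The edge $a_sb_s$ is called \emph{bridge} $s$. We include $\mu_\omega WV$ switches of each type $\omega$. For every edge between a switch and a hub we also include a \emph{connector}, which is a new bar with one end adjacent to that hub and the other adjacent to $o$. Switches and connectors together are the \emph{gadgets}. Finally we attach a sink, consisting of two vertices $t,t'$ and the edges $ot$ and $tt'$.

The purpose of a switch is to hide one bit. A walk that passes through the ends in the order $a_1,a_0,b_0,b_1$ leaves the same counts in the switch as one that takes the order $a_0,a_1,b_1,b_0$. The two choices use different entry hubs and different exit hubs, but the observer sees only the total traffic at each hub.

\subsection{Signal and Mask Types}
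\label{sec:types}

Let $H\in\Z_q^{r\times m}$ have columns $h_1,\dots,h_m$, and regard its entries as integers in $[0,q-1]$. Let $e_1,\dots,e_r$ be the unit vectors of $\Gamma$. The $j$th \emph{signal type} is
\[
(0,0,h_j,0).
\]
For each $j$ fix a route in $\Gamma$ from $0$ to $h_j$ with exactly $H_{ij}$ steps $+e_i$ for every $i$. For each $i$ take also the closed route of $q$ steps $+e_i$ from $0$ to $0$. Every step $g\to g+e_i$ of each of these $m+r$ routes contributes a \emph{mask type}
\[
(g,\,e_i,\,g+e_i,\,0).
\]
A mask type satisfies $u_0+v_0=u_1+v_1$, so its bit does not affect the sum of the labels of the hubs used. A signal bit changes that sum by $h_j$. Thus the hub totals will reveal $Hs$, where $s$ is the vector of signal bits. Masks will be used so much more often than signals that their fluctuations hide everything else about $s$.

\subsection{Weights and Directions}

Give weight $w_v=1$ to the ends of bars, weight $V$ to $t$ and $t'$, and weight $W$ to all other vertices. The \emph{weighted walk} starts at $o$ and moves to a neighbor with probability proportional to the neighbor's weight. A large $W$ makes it unlikely that two bridges are crossed in one visit to a switch. A large $V$ makes it unlikely that any gadget is entered twice.

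In the \emph{directed version} we take $W=1$. The edges within the two bars of a switch, and the edge $tt'$, remain two-way. The edge $ot$ points to $t$. All other edges, including those within connectors, are oriented along
\[
o\to\text{connector}\to\text{entry hub}\to\text{upper bar}\to\text{lower bar}\to\text{exit hub}\to\text{connector}\to o .
\]

\subsection{Passing to a Simple Random Walk}
\label{sec:blowup}

Replace each vertex $v$ by $\Lambda w_v$ copies, and each edge by all edges between the corresponding copies. Call the resulting unweighted graph $G$, and take one copy of $o$ as the source. The simple random walk on $G$ projects to the weighted walk. Given the projection, the copies visited after the start are independent and uniform. Hence a walk of length $N$ is a path with probability at least $1-N^2/\Lambda$. Also, every vertex of $G$ has at least $\Lambda$ out-neighbors, and $|S|=\Lambda\sum_vw_v$.

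\section{Hardness of Unshuffling and of Network Inference}
\label{sec:hard}

Taking $H$ uniformly at random gives our main result. Probabilities refer to the graph, the walk, the shuffle and the coins of the algorithm.

\begin{thm}\label{thm:main}
Assume LWE and fix $\delta\in(0,1/10)$. In time polynomial in $n$ one can sample a connected undirected graph $G$ with vertex set $S$ and minimum degree at least $|S|^{1-\delta}$, a source and a length $N$, and attach to the simple random walk $\bz$ of length $N$ a list $\cQ$ of at most $n^2$ edges, with the following properties.
\begin{enumerate}
\item[(i)] For all large $n$, with probability at least $1-\delta$, the walk is a path, $|\cQ|\ge n$, and
\[
\big|\,p_e(\by)-\mathbb I\{\bz\text{ uses }e\}\,\big|\le\delta\qquad\text{for every }e\in\cQ .
\]
\item[(ii)] Let an efficient algorithm receive $G$, $\by$, $\cQ$ and the endpoints of $\bz$, and guess for each $e\in\cQ$ whether $\bz$ uses $e$. For all large $n$, the probability that more than $(\frac12+\delta)|\cQ|$ of its guesses are correct is at most $\delta$.
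\end{enumerate}
Both properties also hold for a family of directed graphs of minimum out-degree at least $|S|^{1-\delta}$. For that family the event in (i) can be taken to include that every feasible order of $\by$ uses the same edges of $\cQ$ as $\bz$.
\end{thm}

Appendix~\ref{app:main} contains the proof. Part (i) is unconditional. It says that an exact E-step would classify the whole list correctly, so part (ii) excludes all the usual ways of approximating that step.

\begin{cor}\label{cor:estep}
In the setting of Theorem~\ref{thm:main}, consider any efficient algorithm with input $(G,\by)$. The following hold for all large $n$.
\begin{enumerate}
\item[(a)] It estimates all $\bar\alpha_{k,l}$ to within $1/5$ with probability at most $2\delta$.
\item[(b)] The inputs on which its output law is within $1/3$ of the posterior \eqref{eq:post} have probability at most $3\delta$.
\item[(c)] For the directed family, it finds a feasible order with probability at most $2\delta$.
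\end{enumerate}
Moreover, for any proposal that can be sampled and evaluated efficiently, and any constant $c$, we have $b>n^c$ with probability at least $1-3\delta$ for all large $n$.
\end{cor}

\begin{proof}
Work on the event in (i). Estimates as in (a) give each $p_e$ to within $2/5$. Since $2/5+\delta<1/2$, rounding classifies all of $\cQ$ correctly. A feasible order does the same in the directed case. By (ii), this proves (a) and (c). A sampler as in (b) misclassifies a given edge with probability at most $1/3+\delta$, so majority votes over $n$ runs classify all of $\cQ$ with probability $1-o(1)$. Finally, the importance weights $P/R$ lie in $[0,b]$ and have mean one. If $b\le n^c$, apply Hoeffding's inequality to the numerator and denominator of the self-normalized estimate. It shows that $n^{2c+1}$ samples give all $\bar\alpha_{k,l}$ to within $1/5$ with probability $1-o(1)$, and (a) applies.
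\end{proof}

Thus, under LWE, no efficient choice of proposal makes the sample size bounds of \cite{rfn} polynomial in general. Keeping the parameters away from zero, as is done there, does not help. Mixing $\bpi$ and the rows of $\A$ with the uniform distribution in proportion $1/(nN)$ moves the joint law of $(\bz,\by)$ by at most $1/n$, and hence moves the posterior by at most $2/n$ on average.

Part (c) says that the map from the sampler's random bits to $(G,\by)$ is hard to invert. In other words, forgetting the order of a random walk yields a (weak) one-way function. Some unproved assumption is therefore unavoidable in that statement.

So far the network has been known. One might hope to learn an unknown network without ordering any observation. The next theorem shows that efficient methods of any kind must sometimes pay for this with additional data.

\begin{thm}\label{thm:learn}
Assume LPN and fix an integer $c\ge1$. There are Markov chains $\A_\xi$, $\xi\in\{0,1\}^n$, with a common state set, source and walk length, that can be constructed in time polynomial in $n$ and differ only in the heads of $n$ edges, one for each bit of $\xi$, such that:
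\begin{enumerate}
\item[(i)] from $O(n)$ independent co-occurrences, $\xi$ can be recovered with probability $1-o(1)$;
\item[(ii)] from $n^c$ independent co-occurrences, every efficient algorithm recovers a uniformly random $\xi$ with probability $o(1)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:learn}. This is a gap in computational sample complexity in the sense of \cite{dgr}. The chains have more than $n^c$ states, so the theorem does not exclude efficient learning from a number of observations polynomial in $|S|$.

\section{A Monte Carlo E-Step by Cycle Covers}
\label{sec:alg}

The hard networks contain a great many short cycles. We now show that this is necessary. Define the \emph{loop mass}
\[
\cL=\sum_{k=1}^N\frac{\tr(\A^k)}{k},
\]
which is the total random walk loop measure \cite{lawler} of loops of length at most $N$.

Given $\by$, form a matrix $X$ indexed by $\{0,1,\dots,N\}$, with
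\[
X_{0,0}=0,\qquad X_{0,k}=\pi_{y_k},\qquad X_{k,0}=1,\qquad X_{k,l}=A_{y_k,y_l}\qquad(k,l\ge1).
\]
Give a permutation $\sigma$ of the indices the weight $\prod_kX_{k,\sigma(k)}$. The permutations with a single cycle correspond to the orders of $\by$, with the weights in \eqref{eq:post}. The algorithm samples from all permutations according to weight, using the method of Jerrum, Sinclair and Vigoda \cite{jsv}, and returns the first sample that is a single cycle.

\begin{thm}\label{thm:alg}
Let $(\A,\bpi)$ be any Markov chain with rational entries, let $N\ge3$, and let $\epsilon,\delta\in(0,1)$. The algorithm can be run in time polynomial in the input size, $1/\epsilon$, $1/\delta$ and $e^{\cL}$ so that its output law is within $\epsilon$ of the posterior for every $\by$ outside a set of probability at most $\delta$ under that chain.
\end{thm}

The proof is in Appendix~\ref{app:alg}. Averaging independent outputs gives the E-step. The time is polynomial whenever $\cL=O(\log N)$, and we note two such cases.

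First, suppose all entries of $\A$ are at most $C/|S|$. Then so are all entries of $\A^k$, and $\cL\le C(1+\log N)$. This covers simple random walks on graphs of minimum degree at least $|S|/C$. By Theorem~\ref{thm:main}, under LWE the exponent of $|S|$ in this degree condition cannot be lowered.

Second, suppose that $f$ vertices meet every directed cycle, self-loops included. With $x=N/(N+1)$ we have $x^N\ge1/e$, so $\cL\le-e\log\det(I-x\A)$. Delete the $f$ vertices one at a time. By Cramer's rule, each deletion multiplies the determinant by a diagonal entry of the current inverse, which is at most $1/(1-x)$. The final determinant is $1$. Hence $\cL\le ef\log(N+1)$, and the time is polynomial for bounded $f$.

\section{Discussion and Open Problems}
\label{sec:disc}

Under LWE, the shuffled random walk model has no general polynomial-time E-step, even when the model is correct and its parameters are known. Any guarantee must use some property of the network, and logarithmic loop mass is one property that suffices.

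The results have limits. The hard graphs are artificial, their size is a polynomial of very high degree, and the list $\cQ$ concerns a small fraction of the steps of the walk. Nothing here conflicts with the good performance reported on Internet paths in \cite{rfn}. Theorem~\ref{thm:alg} applies at the parameters that generated the data, and gives no guarantee at distant EM iterates.

Three questions seem natural. Is unshuffling hard for simple random walks on graphs of bounded degree, or on $\Z^d$? Can a constant fraction of all the links of a walk be determined by the data and yet hard to find? And is some version of Corollary~\ref{cor:estep}(c) implied by the mere existence of one-way functions?

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first show that the weighted walk usually behaves as intended. We then show that its visit counts determine $Hs$ and reveal almost nothing more about the signal bits $s$. These facts hold for every $H$. The last step compares a uniform $H$, for which $Hs$ determines $s$, with an indistinguishable $H$ for which it does not. The undirected and directed versions are treated together.

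\subsection{Parameters and Excursions}

Put $\kappa_0=10^{-5}$ and $\eta=\delta/5$. Let $\nu\le\kappa_0\eta^2/64$ be the reciprocal of an integer, put $\gamma=\kappa_0\eta\nu/2$, and fix an integer $c\ge15/(\delta^2\gamma)$. These constants depend only on $\delta$. Let $q$ be the least prime with $q\ge n^c$, and set
\[
m=n^2,\qquad r=\lceil 5m/\log_2q\rceil,\qquad R=(m+1)rq,\qquad k_0=(nmR)^2,\qquad \mu=nRk_0 .
\]
There are at most $R$ mask types. Give each mask type the rate $\mu$ and each signal type the rate $\nu$, so that the rates sum to at most $M=m+R\mu$. Set $W=nM$ in the undirected version and $W=1$ in the directed version. In both versions set
\[
N=nW^2M,\qquad V=nN^2W/\nu,\qquad \Lambda=nN^2\Big(\sum_vw_v\Big)^{\lceil1/\delta\rceil}.
\]
All these numbers are polynomial in $n$. By Section~\ref{sec:blowup}, the degree bound holds and the walk on $G$ is a path with probability at least $1-1/n$. All error terms below are uniform in $H$.

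Run the weighted walk until it reaches $t$. Before its last step it makes a sequence of independent \emph{excursions} from $o$ back to $o$. Let $\Omega$ be the sum of $w_ow_v$ over the out-neighbors $v\ne t$ of $o$. The number of excursions is geometric on $\{0,1,\dots\}$ with mean $\Omega/(WV)$.

After the sink is deleted, the network is strongly connected, and the edge weights $w_uw_v$ entering any vertex have the same sum as those leaving it. They are therefore proportional to the stationary flow, and an excursion traverses $(u,v)$ on average $w_uw_v/\Omega$ times \cite[Section 1.7]{norris}. Hence, for every edge $(u,v)$ not touching the sink,
\begin{equation}
\E[\text{number of steps from $u$ to $v$ before $t$ is reached}]=\frac{w_uw_v}{WV}. \label{eq:flow}
\end{equation}
In particular, the expected number of bridge crossings in switches of type $\omega$ is at most $4\mu_\omega$. A switch and its four connectors account for total edge weight at most $64W^2$, counting both directions. So the expected number of steps before the step to $t$ is at most $64W^2M$.

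The number of excursions with any given property is again geometric. We will use that a geometric variable $K$ with mean $\lambda$ satisfies
\begin{equation}
\Pr(K<k)\le\lceil k\rceil/\lambda,\qquad \E[K(K-1)]=2\lambda^2. \label{eq:geom}
\end{equation}

\subsection{What the Counts Determine}

A \emph{passage} is a segment of the walk that goes from a hub through a gadget to the next hub visited. Call a walk of length $N$ from $o$ \emph{regular} if
\begin{enumerate}
\item[(R1)] it reaches $t$ and then stays in $\{t,t'\}$;
\item[(R2)] no gadget hosts two passages;
\item[(R3)] no passage makes two bridge crossings;
\item[(R4)] it makes at most $m$ bridge crossings in signal switches.
\end{enumerate}
A walk on $G$ is regular if its projection is.

\begin{prop}\label{prop:regular}
The walk is irregular with probability at most $4\nu+O(1/n)$, which is at most $\delta\eta$ for large $n$.
\end{prop}

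\begin{proof}
By Markov's inequality, $t$ is reached within length $N$ with probability $1-O(1/n)$. A return from $t$ to $o$ in this time has probability at most $NW/V\le1/n$.

Every hub has at least $\nu WV$ equally likely edges into gadgets, and at most two of them lead to any one gadget. So (R2) fails with probability at most $2N^2/(\nu WV)\le2/n$.

In the directed version (R3) always holds. In the undirected version, at every visit to an end of a switch bar, the odds of a bridge crossing against a step to a hub are $1:W$. Each crossing is thus followed by another in the same passage with probability $1/(W+1)$. By \eqref{eq:flow}, (R3) fails before $t$ is reached with probability at most $4M/W=4/n$.

Finally, the expected number of signal crossings before $t$ is at most $4\nu m$, and Markov's inequality handles (R4).
\end{proof}

For a walk $\bz$, let $x_j(\bz)$ be the number of crossings of bridge $1$ in switches of signal type $j$.

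\begin{prop}\label{prop:conserve}
If two regular walks $\bz,\bz'$ have the same visit counts, then $Hx(\bz)=Hx(\bz')$ in $\Gamma$.
\end{prop}

\begin{proof}
Give each end of a bar the label of the adjacent hub. By (R1)--(R3), a regular walk visits a bar, if at all, in one unbroken stretch that begins and finishes at an end. Color the vertices of the bar alternately black and white; the two ends get different colors. The number of black visits minus the number of white visits is $1$ if the stretch begins and finishes at the black end, $-1$ if it begins and finishes at the white end, and $0$ otherwise. The counts therefore determine the label of the first vertex of the stretch plus the label of its last vertex. Let $\Theta\in\Gamma$ be the total of these sums over all visited bars.

We now compute $\Theta$ a second way. Each step into or out of a bar is a step from or to a hub, or else a bridge crossing. Each visit to a hub other than $o$ accounts for two steps of the first kind, and $o$ has label $0$. A crossing of bridge $s$ contributes $u_s+v_s$. Writing $n_v$ for the count and $\ell(v)$ for the label of a hub $v$, we get
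\begin{equation}
\Theta=2\sum_{\text{hubs }v}n_v\,\ell(v)+\sum_{\text{crossings}}(u_s+v_s). \label{eq:theta}
\end{equation}
A switch has one crossing if both its bars are visited, and none otherwise. For a mask type, $u_s+v_s$ does not depend on $s$. Hence the counts determine the contribution of the mask switches to the last sum. What remains of that sum is $Hx(\bz)$.
\end{proof}

\subsection{What the Counts Conceal}

Call an excursion \emph{direct}, of type $\omega$ and \emph{state} $s\in\{0,1\}$, if it consists of exactly three passages:
\begin{itemize}
\item through a connector from $o$ to $E_{u_{1-s}}$;
\item through a switch of type $\omega$, visiting each end once, in the order $a_{1-s},a_s,b_s,b_{1-s}$;
\item through a connector from $F_{v_{1-s}}$ to $o$.
\end{itemize}

\begin{prop}\label{prop:direct}
The expected number of direct excursions of type $\omega$ and state $s$ is $\kappa\mu_\omega$, where $\kappa\ge\kappa_0$ does not depend on $\omega$ or $s$. Given the type and state, the three passages are independent. The law of the first depends only on the entry hub, and the law of the third only on the exit hub. The law of the visit counts in the switches depends only on the type.
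\end{prop}

\begin{proof}
Consider the undirected version. Suppose $E_{u_{1-s}}$ has $D$ edges to switches, and so also $D$ connectors. An excursion enters one of these connectors with probability $DW/\Omega$. It then reaches the hub before $o$ with probability $\kappa_1=W/(4W+1)\ge1/5$, by the gambler's ruin formula. It next steps to the end $a_{1-s}$ of a switch of type $\omega$ with probability $\mu_\omega WV/(2D)$.

In the switch it must step inward, reach the other end before returning, cross the bridge, step inward, reach the other end before returning, and step to the hub. The bridge step has probability at least $1/(3W)$, and each of the other five events has probability at least $1/3$. Their product $\kappa_2\ge3^{-6}/W$ does not depend on $\omega$ or $s$. Lastly, the walk enters and crosses a connector with probability $\kappa_1/2$. Multiplying these factors by the mean number $\Omega/(WV)$ of excursions gives $\kappa=W\kappa_2\kappa_1^2/4\ge\kappa_0$. In the directed version the same bound on $\kappa_2$ holds, and the factors $\kappa_1$ and $1/2$ become $1$.

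Independence and the claims about connectors follow from the Markov property. The switch is uniform among those of type $\omega$, and each of its ends is visited once. In each bar the two interior vertices are visited equally often, and by symmetry the law of this number does not depend on the direction of travel.
\end{proof}

Let $J$ be the set of signal types $j$ such that exactly one excursion crosses a bridge of type $j$, and that excursion is direct. For $j\in J$ let $s_j$ be its state. Put $s_j=0$ for $j\notin J$.

\begin{prop}\label{prop:J}
$\Pr(|J|<\gamma m)\le2\eta+o(1)$.
\end{prop}

\begin{proof}
Let $K$ count the direct excursions of signal type, and let $K'_j$ count the excursions that cross a bridge of type $j$. Then $|J|\ge K-\sum_jK'_j(K'_j-1)$. The mean of $K$ is at least $\kappa_0\nu m$, so \eqref{eq:geom} gives $K\ge\eta\kappa_0\nu m=2\gamma m$ with probability at least $1-\eta-o(1)$. The mean of $K'_j$ is at most $4\nu$. By \eqref{eq:geom} and Markov's inequality, the subtracted sum is at most $32\nu^2m/\eta\le\gamma m$ with probability at least $1-\eta$.
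\end{proof}

Call a direct excursion \emph{hidden} if its type is a mask type or lies in $J$. The \emph{skeleton} $\cS$ is the sequence of excursions with each hidden excursion replaced by its type. Let $I(H)$ be the number of values of $Hs$ as $s$ ranges over $\{0,1\}^m$.

\begin{prop}\label{prop:hide}
Let $\hat s\in\{0,1\}^J$ be produced by any randomized rule from $\cS$ and the visit counts up to the time $t$ is reached. The probability that $|J|\ge\gamma m$ and $\hat s_j=s_j$ for more than $(\frac12+\delta)|J|$ indices $j\in J$ is at most
\[
I(H)\,e^{-2\delta^2\gamma m}+O(1/n).
\]
\end{prop}

\begin{proof}
The set $J$ is determined by the non-direct excursions and the types of the direct ones. So, given $\cS$, the hidden excursions are independent, and by Proposition~\ref{prop:direct} their states are fair bits. For a mask type $\omega$, let $K_\omega$ be the number of its direct excursions and $B_\omega$ the number of those in state $1$. Given $\cS$, the $B_\omega$ are Binomial$(K_\omega,1/2)$, independent of each other and of $s$.

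Regard the hubs as a basis of a free abelian group, and put
\[
\Delta_\omega=E_{u_0}+F_{v_0}-E_{u_1}-F_{v_1},\qquad
\Phi=\sum_{j}s_j\Delta_j+\sum_{\text{masks }\omega}B_\omega\Delta_\omega .
\]
Changing the state of a direct excursion from $0$ to $1$ changes its use of hubs by $\Delta_\omega$. Thus $\cS$ and $\Phi$ determine how often each hub is used by hidden excursions. By Proposition~\ref{prop:direct}, the conditional law of the visit counts, given $\cS$ and all the states, depends only on $(\cS,\Phi)$. Indeed, the missing counts are obtained by drawing one connector passage for each such use of an entry or exit hub, and one vector of switch counts for each hidden excursion. We may therefore regard $\hat s$ as a randomized function of $(\cS,\Phi)$. Extend this function arbitrarily to impossible arguments.

Write $f_i=F_{e_i}-F_0$. For signal type $j$ we have $\Delta_j=E_0-E_{h_j}$. For the mask type of a step $g\to g+e_i$ we have $\Delta_\omega=E_g-E_{g+e_i}+f_i$. Summing along the routes of Section~\ref{sec:types} gives
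\begin{equation}
\sum_{\omega\in\text{route to }h_j}\Delta_\omega=\Delta_j+\sum_iH_{ij}f_i,
\qquad
\sum_{\omega\in\text{closed route }i}\Delta_\omega=qf_i . \label{eq:routes}
\end{equation}
Over the integers, write $\sum_jH_{ij}s_j=q\,l_i+\sigma_i$ with $0\le\sigma_i<q$, so that $0\le l_i\le m$ and $\sigma=Hs\bmod q$. Set $d_\omega=s_j$ on the route to $h_j$, and $d_\omega=-l_i$ on closed route $i$. Then \eqref{eq:routes} yields
\[
\Phi=\sum_{\text{masks }\omega}(B_\omega+d_\omega)\Delta_\omega-\sum_i\sigma_if_i,\qquad |d_\omega|\le m .
\]
Let $\Phi'$ be the same expression with every $d_\omega$ deleted.

Shifting a unimodal law on the integers by one moves it by a distance equal to its largest atom. For $B_\omega$ that atom is at most $K_\omega^{-1/2}$. By \eqref{eq:geom}, all $K_\omega$ are at least $k_0$ except with probability at most $Rk_0/(\kappa_0\mu)=O(1/n)$. When they are, the laws of $\Phi$ and $\Phi'$ given $(\cS,s)$ are within $Rm/\sqrt{k_0}=1/n$. At a cost of $O(1/n)$ we may thus compute $\hat s$ from $(\cS,\Phi')$.

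Now fix $\cS$, the $B_\omega$ and the coins of the rule. Then $s$ is uniform on $\{0,1\}^J$, while $\hat s$ depends only on $\sigma$ and so takes at most $I(H)$ values. By Hoeffding's inequality, each of these values agrees with $s$ in more than $(\frac12+\delta)|J|$ places with probability at most $e^{-2\delta^2|J|}$. A union bound completes the proof.
\end{proof}

\subsection{Completing the Proof}

Draw $H$ uniformly and build $G$. If the walk reaches $t$ within length $N$, it determines $J$ and $s$. Suppose that, for every $j\in J$, exactly one switch of type $j$ has both bars visited, and its ends $a_1$ and $b_1$ are each visited exactly once. Let $\varepsilon_j$ be the edge of $G$ between the copies of these two ends that occur in $\by$, and put $\cQ=(\varepsilon_j)_{j\in J}$. In all other cases let $\cQ$ be empty. When $t$ is reached, $\cQ$ is a function of $(J,\by)$. For a regular walk the supposition holds, and
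\[
\mathbb I\{\bz\text{ uses }\varepsilon_j\}=s_j=x_j(\bz)\qquad(j\in J).
\]

\medskip\noindent\emph{Part (i).} Let $\mathcal X$ be the set of nonnegative integer vectors of length $m$ with sum at most $m$. Then $|\mathcal X|=\binom{2m}{m}\le4^m$. Since $q>m$ is prime, two distinct members of $\mathcal X$ have the same image under $H$ with probability $q^{-r}\le2^{-5m}$. So $H$ is injective on $\mathcal X$ with probability at least $1-2^{-m}$.

Suppose that it is, and that $\bz$ is regular. By (R4) and Proposition~\ref{prop:conserve}, every regular rearrangement $\bz'$ of $\by$ has $x(\bz')=x(\bz)$. For $j\in J$, the only copy of a bridge $1$ of type $j$ with both ends in $\by$ is $\varepsilon_j$. Hence $\bz'$ uses $\varepsilon_j$ if and only if $\bz$ does.

By Proposition~\ref{prop:regular} and Markov's inequality, the posterior probability of irregularity exceeds $\delta$ with probability at most $\eta$. This is true whether or not the endpoints are known. Together with Proposition~\ref{prop:J}, this shows that (i) fails with probability at most $4\eta+o(1)\le\delta$.

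In the directed version, if $\bz$ is regular then every feasible rearrangement $\bz'$ is regular. Indeed, $\bz'$ starts at the source and visits $t$, and the sink cannot be left, which gives (R1). Every excursion has exactly three passages, and $\bz'$ visits $o$ as often as $\bz$ does. So the two walks make the same number of passages. For $\bz$ this equals the number of visited gadgets, which forces (R2) for $\bz'$. Every passage through a switch has exactly one crossing, which gives (R3) and (R4). This proves the last assertion of the theorem.

\medskip\noindent\emph{Part (ii).} Given an efficient algorithm, consider the following efficient test of a matrix $H$. Build $G$, simulate the walk, and run the algorithm. Let $\hat s_j$ be its guess for $\varepsilon_j$, or $0$ if $\cQ$ is empty. Accept if $t$ was reached, $|J|\ge\gamma m$, and $\hat s_j=s_j$ for more than $(\frac12+\delta)|J|$ indices $j\in J$.

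When $t$ is reached, the input of the algorithm can be generated from $\cS$ and the counts up to that time. One continues the walk from $t$ to length $N$, chooses the copies, shuffles, and forms $\cQ$. Proposition~\ref{prop:hide} therefore bounds the acceptance probability for every $H$.

Let $H'=UC+Z$, where $U\in\Z_q^{r\times n}$ and $C\in\Z_q^{n\times m}$ are uniform and the rows of $Z$ are independent LWE noise vectors. Replacing one row at a time shows that, under LWE, $H'$ is indistinguishable from a uniform matrix. With probability $1-o(1)$, all entries of $Z$ are at most $n$ in absolute value. Since $H's$ is determined by $Cs\in\Z_q^n$ and the integer vector $Zs$, we then have
\[
I(H')\le q^n(2nm+1)^r\le2^{(15/c+o(1))m}\le e^{\delta^2\gamma m}
\]
for large $n$. So the test accepts $H'$ with probability $o(1)$, and hence it accepts a uniform $H$ with probability $o(1)$.

If the algorithm makes more than $(\frac12+\delta)|\cQ|$ correct guesses, then the walk is irregular, or $|J|<\gamma m$, or the test accepts. These events have total probability at most $3\eta+o(1)\le\delta$. \qed

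\section{Proof of Theorem~\ref{thm:learn}}
\label{app:learn}

We construct chains for which one co-occurrence is equivalent, up to a small statistical error, to one LPN sample. Set
\[
\epsilon=n^{-c-2},\qquad \rho=n^2/\epsilon^3,\qquad \mu=n^2\rho^2/\epsilon^5,\qquad N=\mu/\epsilon,\qquad V=N^2/\epsilon .
\]
Take the directed weighted network with $\Gamma=\Z_2$, no signal types, and the two mask types $(0,1,1,0)$ and $(1,1,0,0)$, each of rate $\mu$. Their vectors satisfy $\Delta_1+\Delta_2=2f$, where $f=F_1-F_0$. Add vertices $p_1,\dots,p_n$ of weight $\rho V$, with edges
\[
o\to p_j\to F_{\xi_j}.
\]
Add also a source $p_0$ that moves to $F_\zeta$, where $\zeta$ is Bernoulli$(1/4)$. This defines $\A_\xi$.

The excursions through switches have the same law as before, so Proposition~\ref{prop:direct} applies to them. Let $\cS$ be their skeleton, let $k_j$ be the number of visits to $p_j$ before $t$ is reached, and put
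\[
\beta=\langle k,\xi\rangle+\zeta\bmod2 .
\]
The pair $(\cS,k)$ is independent of $\zeta$, and its law does not depend on $\xi$. The expected time to reach $t$ is $O(\mu+n\rho)=O(\mu)$. As in Proposition~\ref{prop:regular}, (R1)--(R3) hold with probability $1-O(\epsilon)$.

We first show that the parities of the $k_j$ are nearly uniform. Generate the departures from $o$ by independent Poisson clocks, with rate $w_v/V$ for each out-neighbor $v$. The clock of $t$ first rings at a standard exponential time $\theta$. Given $\theta$, the $k_j$ are Poisson$(\theta\rho)$, independent of each other and of $\cS$. Their laws are unimodal with atoms at most $(\theta\rho)^{-1/2}$. Let $u\in\{0,1\}^n$ be uniform and independent of everything else. Then
\begin{equation}
\text{the distance between $(\cS,k)$ and $(\cS,k+u)$ is at most }\Pr(\theta<\epsilon)+\frac{n}{\sqrt{\epsilon\rho}}\le2\epsilon . \label{eq:parity}
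\end{equation}

\medskip\noindent\emph{Part (i).} Repeat the derivation of \eqref{eq:theta}. The only change is that a visit to an exit hub from one of $p_0,\dots,p_n$ accounts for one step into or out of a bar instead of two. The labels of these visits sum to $\beta$, so the right side of \eqref{eq:theta} acquires the term $-\beta$. Under (R1)--(R3) all the other terms are determined by the counts, without reference to $\xi$. We can therefore compute $(k\bmod2,\beta)$ from a co-occurrence with probability $1-O(\epsilon)$. By \eqref{eq:parity}, this pair is within $O(\epsilon)$ of an LPN sample.

The true secret satisfies the parity equation of an LPN sample with probability $3/4$, and every other vector satisfies it with probability $1/2$. By Hoeffding's inequality and a union bound over the $2^n$ candidates, $O(n)$ samples identify $\xi$ with probability $1-o(1)$. The accumulated statistical error is $O(n\epsilon)=o(1)$.

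\medskip\noindent\emph{Part (ii).} As in the proof of Proposition~\ref{prop:hide}, the counts can be generated, without knowledge of $\xi$, from $\cS$, $k$ and
\[
\Phi=(\langle k,\xi\rangle+\zeta)f+B_1\Delta_1+B_2\Delta_2
=\beta f+(B_1+d)\Delta_1+(B_2+d)\Delta_2 .
\]
Here $d=\lfloor(\langle k,\xi\rangle+\zeta)/2\rfloor\le\sum_jk_j$, and $B_i$ is Binomial$(K_i,1/2)$, where $K_i$ counts the direct excursions of the $i$th type. Except with probability $O(\epsilon)$, we have $\sum_jk_j\le n\rho/\epsilon$ and $K_1,K_2\ge\epsilon\mu$. Deleting $d$ then moves the law of $\Phi$ by at most $2n\rho/(\epsilon\sqrt{\epsilon\mu})=2\epsilon$. So a co-occurrence can be simulated to within $O(\epsilon)$ from $(\cS,k,\beta)$ alone.

Now let $(\mathbf a,\beta')$ be an LPN sample. Draw $(\cS,k)$ and put $u=(\mathbf a-k)\bmod2$. Then $u$ is uniform and independent of $(\cS,k)$, and $\beta'$ equals $\langle k+u,\xi\rangle$ plus independent Bernoulli$(1/4)$ noise, modulo $2$. By \eqref{eq:parity}, the triple $(\cS,k+u,\beta')$ is within $2\epsilon$ of $(\cS,k,\beta)$. Apply the simulation to this triple, and abort if the length exceeds $N$. This efficiently converts one LPN sample into one co-occurrence of $\A_\xi$, up to distance $O(\epsilon)$. The total error over $n^c$ samples is $o(1)$, so a learner contradicting (ii) would contradict LPN. \qed

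\section{Proof of Theorem~\ref{thm:alg}}
\label{app:alg}

Let $\per(\by)$ be the total weight of all permutations, that is, the permanent of $X$. Let $\ham(\by)$ be the total weight of those with a single cycle. The probability of observing the sequence $\by\in S^N$ is $\ham(\by)/N!$, so
\[
\E\left[\frac{\per(\by)}{\ham(\by)}\right]\le\frac1{N!}\sum_{\by\in S^N}\per(\by).
\]
Fix a permutation that moves $0$, and sum its weight over $\by$. The sum factors over the cycles. The cycle through $0$ contributes $1$, because $\bpi$ and the rows of $\A$ sum to one. Any other cycle, of length $l$, contributes $\tr(\A^l)$. There are $N!/k!$ ways to choose a cycle through $0$ that omits exactly $k$ indices. By the exponential formula for permutations,
\begin{align*}
\frac1{N!}\sum_{\by}\per(\by)
&=\sum_{k=0}^{N-1}\frac1{k!}\sum_{\sigma\in\mathfrak S_k}\ \prod_{\text{cycles }C\text{ of }\sigma}\tr(\A^{|C|})\\
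&=\sum_{k=0}^{N-1}[x^k]\exp\Big(\sum_{l=1}^N\frac{x^l\tr(\A^l)}{l}\Big)\ \le\ e^{\cL},
\end{align*}
since all coefficients are nonnegative. By Markov's inequality, $\ham(\by)/\per(\by)\ge\delta e^{-\cL}$ with probability at least $1-\delta$.

Jerrum, Sinclair and Vigoda \cite{jsv} give a fully polynomial randomized approximation scheme for the permanent of any nonnegative matrix. By self-reducibility \cite{jvv}, this yields a sampler for the weighted permutations that has error at most $\epsilon'$ and runs in time polynomial in the input size and $1/\epsilon'$. Draw $L=\lceil\delta^{-1}e^{\cL}\log(2/\epsilon)\rceil$ samples with $\epsilon'=\epsilon/(2L)$. Return the first single cycle, or an arbitrary order if there is none. If the samples were exact and $\ham(\by)/\per(\by)\ge\delta e^{-\cL}$, a single cycle would appear with probability at least $1-\epsilon/2$, and the first one would have exactly the posterior law. The sampling errors add at most $\epsilon/2$.

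With known endpoints, index $X$ by $\{0\}\cup\{2,\dots,N-1\}$, and use $X_{0,k}=\pi_{y_1}A_{y_1,y_k}$ and $X_{k,0}=A_{y_k,y_N}$. The probability of $\by$ is now $\ham(\by)/(N-2)!$. The cycle through $0$ still contributes $1$ after summing also over $y_1$ and $y_N$, and the rest of the argument is unchanged. \qed

\end{document}
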